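# Scheduling Against Contagion: A Constant-Factor Optimal Policy for Preemptive Single-Server Queues with Known Sizes and Concave Dose-Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Doroudi, Delasay and Wickeham measure the transmission risk of a service facility by $R_0^{\mathsf{sys}}$, the expected number of customers infected by one infectious visitor. We ask in what order customers should be served to minimize this risk. We consider one server that may preempt and that learns each service requirement on arrival. In this setting five classical policies, including first-come-first-served and shortest-remaining-processing-time, can be worse than optimal by an unbounded factor. We show that a simple rule never is: round remaining service times up to powers of two, serve the smallest, and break ties in favor of the newest customer. For every arrival sequence and every concave dose-response curve, its $R_0^{\mathsf{sys}}$ is at most 26 times that of the best schedule chosen with knowledge of the curve and of all future arrivals. If customers are infectious independently, with any common probability, its expected number of infections is within a factor of 92 of optimal for these curves. We also characterize the curves for which one schedule can keep $R_0^{\mathsf{sys}}$ within a constant factor of optimal at all transmission rates. They are exactly the curves that are concave up to a constant factor.

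**Key words:** disease transmission, sojourn time overlaps, queueing theory, scheduling, competitive analysis

## 1. Introduction

A service facility can reduce infections among its customers in two ways. It can change how much congestion there is, by turning customers away or adding capacity. It can also change who shares that congestion with whom, by changing the order of service. The second option loses no customers and needs no additional server, so it is natural to ask how to make the best use of it.

Kang et al. (2023) supply a framework for this question. In their model, the probability of transmission between two customers is a function $F$ of the time for which both are present. The standard choice $F(w)=1-e^{-\alpha w}$ is concave. Consider a checkout line under this model. A short line contains few pairs, which favors the shortest-remaining-processing-time policy (SRPT). However, prolonging an old contact is less harmful than prolonging a new one, which favors preemptive last-come-first-served (PLCFS). These recommendations conflict, and following either alone can be arbitrarily bad. Moreover, the transmission rate and the prevalence are rarely known during an outbreak, so a useful policy should depend on neither.

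We resolve the conflict, up to a constant factor, for a single preemptive server with known service requirements. The policy, which we call RSL, is **r**ounded **S**RPT with **l**ast-come-first-served tie-breaking. It uses no information about the pathogen or the arrival process.

The analysis rests on a new sample-path theorem. Schrage (1968) proved that SRPT minimizes the number of customers present at any one time. Infection depends instead on how many *different* customers are present over a *set* of times. We prove that for every set of times, the number of customers who wait under RSL at one of those times is at most six times the number present at one of them under any other schedule.

Our contributions are as follows.

- We show that five classical policies have unbounded worst-case ratios (Section 3.2).
- We prove the theorem on sets of times (Section 4.2).
- We show that RSL is within a factor of 26 of the optimal $R_0^{\mathsf{sys}}$ for every concave $F$, and that no deterministic online policy guarantees a factor below 2 (Section 5.1).
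- For concave $F$, we obtain a factor of 92 at every prevalence when customers are independently infectious (Section 5.2).
- We determine exactly which curves $F$ permit a constant factor for $R_0^{\mathsf{sys}}$ without knowledge of the transmission rate. RSL achieves one for all of them (Section 5.3).

## 2. Literature Review

Research on contagion in queues has mostly evaluated given systems. Perlman and Yechiali (2020) measure risk by the second factorial moment of the number of customers. This corresponds to a linear $F$, for which SRPT is optimal. Palomo and Pender (2021) study overlap distributions in the single-server queue. Newman and Pender (2026) compute infection probabilities and moments of the number infected under first-come-first-served (FCFS), allowing several infectious customers. Luo and Shechter optimize vaccination schedules with infections as one of several objectives.

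The closest work is that of Kang et al. (2023), whose metric and cumulative-exposure model we adopt. They find in an M/M/1 example that preemptive priorities lower the total risk, and they explain that exponential thresholds favor serving newer customers first. That insight is theirs, and we claim no novelty for the merits of PLCFS in the M/M/1 queue. We know of no earlier constant-factor guarantee for $R_0^{\mathsf{sys}}$ with general arrivals and service requirements, even for exponential $F$ with a known rate.

We also borrow from scheduling theory. Grouping jobs by the power of two of their remaining size is a standard device; see Awerbuch et al. (2002) and Becchetti et al. (2004). Our Proposition 2 adapts the partial-sum proof of SRPT's optimality due to Smith (1978). Nonlinear costs of individual sojourn times have been studied by Fox et al. (2013), Im et al. (2014) and Angelopoulos et al. (2015), who obtain constant factors by giving the online policy a faster server. Our cost is a sum over pairs of customers, and our theorems compare servers of equal speed.

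## 3. Modeling Transmission under a Scheduling Policy

An *input* consists of customers $1,\dots,n$ with arrival times $a_1\le\dots\le a_n$ and sizes $x_j>0$. Simultaneous arrivals are processed in index order, after any departure at that instant. A *schedule* $\sigma$ allocates a unit-speed server and eventually completes every customer. It may preempt without loss of work, share the server, idle, and depend on the whole input. It may not depend on who is infectious. A policy is *online* if it learns of each customer, and of that customer's size, only on arrival.

Customer $j$ is present during $A_j^\sigma=[a_j,d_j^\sigma)$, where $d_j^\sigma$ is its departure time. Let $N^\sigma(t)$ be the number present at time $t$. The *overlap* of $i$ and $j$ is the length $O^\sigma_{ij}=|A_i^\sigma\cap A_j^\sigma|$.

### 3.1. Metrics of transmission risk

A *dose-response curve* is a nondecreasing function $F:[0,\infty)\to[0,1]$, not identically zero, with $F(0)=0$. An exposure of length $w$ causes infection with probability $F(w)$. The exponential curve and all its mixtures, including the hyperexponential and beta-Poisson curves, are concave. Define

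$$C^\sigma(F)=\sum_{i<j}F(O^\sigma_{ij}).$$

If one uniformly chosen customer is infectious, the expected number it infects is $R_0^{\mathsf{sys}}=2C^\sigma(F)/n$. For an infinite input, $R_0^{\mathsf{sys}}$ is the limit of this ratio over the first $n$ customers. In an ergodic queue with Poisson arrivals, this is the metric of Kang et al.

If instead each customer is infectious independently with probability $p$ and exposures add, the expected number of new infections is

$$I^\sigma(F,p)=(1-p)\sum_j\mathbb E\,F\Big(\sum_{i\ne j}\xi_iO^\sigma_{ij}\Big),$$

where the $\xi_i$ are independent Bernoulli$(p)$ variables.

Put $\phi_\tau(w)=\min(1,w/\tau)$. Every concave dose-response curve can be written as

$$F(w)=F(0+)\lim_{\tau\downarrow0}\phi_\tau(w)+\int_{(0,\infty)}\phi_\tau(w)\,\tau\,(-dF'(\tau)).\tag{1}$$

Both metrics are linear in $F$. Hence a bound that holds for all $\phi_\tau$ with one constant holds for all concave curves with that constant.

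### 3.2. Model implications: the classical policies

**Proposition 1.** *Let $F(w)=1-e^{-\alpha w}$.*

*(a) Fix $\alpha>0$. For each of FCFS, SRPT, processor sharing, PLCFS and least-attained-service, the ratio of its $R_0^{\mathsf{sys}}$ to the optimum is unbounded over finite inputs.*

*(b) For FCFS and PLCFS, the steady-state ratio is also unbounded over stable M/G/1 queues and rates $\alpha$.*

The proof is in Appendix A. SRPT fails because it can pass every arrival through a standing backlog. PLCFS fails because it can accumulate customers who are almost finished.

### 3.3. The RSL policy

For $r>0$ let $\hat r=2^{\lceil\log_2r\rceil}$, so that $\hat r/2<r\le\hat r$.

> **RSL.** Serve the customer whose remaining size $r$ has the smallest $\hat r$. Break ties in favor of the latest arrival.

Symbols without a superscript refer to RSL. List the customers present in priority order, with the one in service at the front. The others are *waiting*. Service can only improve the front customer's priority, so two customers never change their relative order. An arrival of size $x$ is inserted so that

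$$\text{those ahead of it have } r\le\hat r\le\hat x/2<x,\qquad\text{those behind it have }\hat r\ge\hat x\text{ and }r>x/2.\tag{2}$$

We number positions **from the back**, so that position $N$ is in service.

## 4. Analytic Methodology

Fix a finite input and a schedule $\sigma$. Split each RSL overlap as $O_{ij}=Y_{ij}+Z_{ij}$. Here $Y_{ij}$ is the time during which one of the pair is served while the other waits, and $Z_{ij}$ is the time during which both wait. We develop one tool for each part.

### 4.1. Queue lengths and overlaps during service

Let $f_k$ be the remaining work in positions above $k$ under RSL. Let $g_k$ be the remaining work under $\sigma$ after deleting its $k$ largest remaining sizes (zero if at most $k$ customers are present).

**Proposition 2.** *At all times, and after each individual arrival, $f_{2k}\le g_k$ for all $k\ge0$. In particular, $N(t)\le2N^\sigma(t)$.*

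*Proof of Proposition 2.* Both sides are initially zero. During a period of length $u$ without arrivals, $f_{2k}$ becomes $(f_{2k}-u)^+$, while $g_k$ remains at least $(g_k-u)^+$.

An arrival of size $x$ adds $x$ to both $f_0$ and $g_0$. For $k\ge1$ it changes $g_k$ to $\min(g_k+x,g_{k-1})$. It therefore suffices to show that the new value of $f_{2k}$ is at most $\min(f_{2k}+x,f_{2k-2})$.

If the arrival takes a position above $2k$, the new value is $f_{2k}+x$. This is at most $f_{2k-2}$, because positions $2k-1$ and $2k$ each hold more than $x/2$ by (2). Otherwise the new value is $f_{2k-1}\le f_{2k-2}$. The former occupant of position $2k$, if any, is then ahead of the arrival, so (2) gives $f_{2k-1}\le f_{2k}+x$.

Taking $k=N^\sigma(t)$ proves the last claim. $\square$

**Corollary 1.** *For every customer $j$ and every $\tau>0$,*

$$\sum_{i<j}\phi_\tau(Y_{ij})\le2\sum_{i<j}\phi_\tau(O_{ij}^\sigma).$$

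*Proof of Corollary 1.* Let $r_i$ and $r_i^\sigma$ be the remaining sizes of customer $i<j$ when $j$ arrives. If $i$ is ahead of $j$ then $Y_{ij}=r_i$, and if $i$ is behind $j$ then $Y_{ij}=x_j$. If $i$ has left, $Y_{ij}=0$. By (2),

$$Y_{ij}\le\min(x_j,2r_i).\tag{3}$$

Let $z=\min(\tau,x_j)$, and let $k$ be the number of $i<j$ with $r_i^\sigma\ge z$. Consider the list just before $j$ is inserted. Bound $\min(\tau,Y_{ij})$ by $z$ in positions $1,\dots,2k$ and by $2r_i$ elsewhere. This gives

$$\sum_{i<j}\min(\tau,Y_{ij})\le2kz+2f_{2k}\le2(kz+g_k)=2\sum_{i<j}\min(z,r_i^\sigma).$$

Since $O_{ij}^\sigma\ge\min(x_j,r_i^\sigma)$, the right side is at most $2\sum_{i<j}\min(\tau,O_{ij}^\sigma)$. $\square$

### 4.2. Exposure to an arbitrary set of times

Let $Q_j$ be the set of times at which $j$ waits under RSL.

**Theorem 1.** *For every finite input, every schedule $\sigma$ and every set of times $T$,*

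$$\#\{j:Q_j\cap T\ne\emptyset\}\le6\,\#\{j:A_j^\sigma\cap T\ne\emptyset\}.$$

The proof tracks the extra work caused by the customers counted on the right. RSL may pass this work from customer to customer. However, it fills a new waiting customer only by moving to a larger rounded size, where the same work makes up fewer customers. A potential function turns this into a geometric bound.

*Proof of Theorem 1.* Let $E=\{j:A_j^\sigma\cap T\neq\emptyset\}$. Let $W$ be the workload under RSL, and let $W^0$ be the workload of a non-idling queue fed only by customers outside $E$. Put $D=W-W^0$. Then $0\le D\le W$. The level $D$ rises by $x$ when a customer of $E$ with size $x$ arrives, is unchanged at other arrivals, and is nonincreasing between arrivals.

In this proof $r_m$ is the remaining size in *position* $m$. Put $S_m=r_1+\dots+r_m$, with $S_0=0$ and $\hat r_0=\infty$. Note that $\hat r_m$ is nonincreasing in $m$. Picture the work of position $m$ as the interval $(S_{m-1},S_m]$. Call its customer *covered* if $S_m<D$.

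At a time $t\in T$, the schedule $\sigma$ has completed every customer outside $E$ who has arrived. A non-idling server minimizes workload, so $W^0(t)=0$. Thus $D=S_N$, and every waiting customer is covered. It suffices to show that at most $6|E|$ customers ever become covered.

Let positions $1,\dots,q$ be the covered ones. Call $(S_q,D]$ the *fragment*. If nonempty, it lies within the work of position $q+1$. Assign a price per unit of work as follows:

- work in a covered position $m$ has price $2/\hat r_m$;
- the fragment has price $2/\hat r_q$, the price of the position behind it;
- work above $D$ has price zero.

Let $\Phi\ge0$ be the total price, which is initially zero. Prices are nondecreasing along $(0,D]$, and the work of any one customer costs at most 2. For a fixed list, lowering $D$ raises no price. For each event, let $\Gamma$ be the number of customers who become covered. We claim that

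$$\Gamma+\Delta\Phi\le\begin{cases}6&\text{at an arrival in }E,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**Service.** Over a period without arrivals, $D$ falls to some $D'\le D$, and the list is truncated at a level at least $D'$. Lowering $D$ covers nobody and raises no price. The truncation changes neither who is covered nor the prices on $(0,D']$. So (4) holds.

Now let a customer of size $x$ be inserted at position $m$. Below, $S$, $r$, $q$ and $D$ refer to the state before the arrival.

**An arrival outside $E$.** The level $D$ is unchanged and existing work can only move up. So no existing customer becomes covered. There are three cases.

1. *$D\le S_{m-1}$.* Nothing changes below $D$.

2. *$S_{m-1}<D\le S_{m-1}+x$.* The arrival is not covered. The price on $(S_{m-1},D]$ becomes $2/\hat r_{m-1}$, which is no higher than before. So $\Gamma=0$ and $\Delta\Phi\le0$.

3. *$D>S_{m-1}+x$.* The arrival is covered, so $\Gamma=1$, and its work costs $2x/\hat x$. Position $m$ was occupied, since $D\le S_N$. By (2), $r_m<x$, so $S_m<D$ and $m\le q$. Thus all of $(S_{m-1},D]$ had price at least $2/\hat r_m\ge4/\hat x$. The work in $(D-x,D]$ is pushed above $D$, which saves at least $4x/\hat x$.

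   No other price rises. Customers who stay covered keep their prices. If the new fragment belongs to a previously covered customer, its price falls or stays the same. Otherwise it belongs to the same customer as before, and that customer has the same neighbor behind it because $m\le q$. Hence $\Delta\Phi\le-2x/\hat x<-1$.

**An arrival in $E$.** The level rises to $D+x$. There are two cases.

1. *$D>S_{m-1}$.* The arrival is covered. The work ahead of it moves up by $x$, as does the level, so everyone else keeps their status. The arrival's work costs at most 2. The only other price that can change is that of the fragment, which costs at most 2. So $\Gamma+\Delta\Phi\le5$.

2. *$D\le S_{m-1}$.* The arrival is not covered. The newly covered customers are behind it and have endpoints $S_l\in[D,D+x)$. By (2), consecutive endpoints behind the arrival are more than $x/2$ apart, so $\Gamma\le2$. The interval $(D,D+x]$ lies within the arrival and the customers behind it. Its price is therefore at most $2/\hat x$ per unit, or at most 2 in total. Repricing the old fragment adds at most 2. So $\Gamma+\Delta\Phi\le6$.

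This proves (4). Summing over all events gives $\sum\Gamma\le6|E|$. $\square$

**Corollary 2.** *Let $T$ be finite and $w:T\to[0,\infty)$. With empty maxima equal to zero,*

$$\sum_j\max_{t\in T\cap Q_j}w(t)\le6\sum_j\max_{t\in T\cap A^\sigma_j}w(t).$$

*Proof of Corollary 2.* Apply Theorem 1 to $\{t\in T:w(t)>z\}$ and integrate over $z>0$. $\square$

## 5. Scheduling as an Intervention

### 5.1. Minimizing $R_0^{\mathsf{sys}}$

**Theorem 2.** *For every finite input, every concave dose-response curve $F$ and every schedule $\sigma$,*

$$C^{\mathrm{RSL}}(F)\le26\,C^\sigma(F).$$

*Proof of Theorem 2.* For a finite set $T$, let $P(T)$ count the pairs who wait simultaneously under RSL at some time in $T$. Let $P^\sigma(T)$ count the pairs who are simultaneously present under $\sigma$ at some time in $T$.

Charge each pair counted by $P(T)$ to its member $j$ who is nearer the front. Nobody behind $j$ leaves before $j$ does. So all partners charged to $j$ are still behind it at the last time $t\in T\cap Q_j$. By Proposition 2, there are at most $N(t)-2\le2(N^\sigma(t)-1)$ of them. Corollary 2 with $w=(N^\sigma-1)^+$ gives

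$$P(T)\le12\sum_j\max_{t\in T\cap A_j^\sigma}(N^\sigma(t)-1)\le24\,P^\sigma(T).\tag{5}$$

The last step holds because the $j$th maximum is at most the number of pairs counted by $P^\sigma(T)$ that contain $j$.

Now take $T=U+\tau\mathbb Z$, with $U$ uniform on $[0,\tau)$, restricted to a bounded interval containing all sojourns. This set meets an interval of length $y$ in that range with probability exactly $\phi_\tau(y)$. It meets any set of measure $y$ with probability at most $\phi_\tau(y)$. Thus $\mathbb EP^\sigma(T)=C^\sigma(\phi_\tau)$.

If $T$ meets the RSL overlap of $i$ and $j$, then either the pair is counted by $P(T)$ or $T$ meets the part of measure $Y_{ij}$. Therefore

$$C^{\mathrm{RSL}}(\phi_\tau)\le\mathbb EP(T)+\sum_{i<j}\phi_\tau(Y_{ij})\le(24+2)\,C^\sigma(\phi_\tau),$$

by (5) and Corollary 1. Representation (1) completes the proof. $\square$

**Corollary 3.** *Consider an infinite input with infinitely many busy periods, each containing finitely many customers, such as a GI/GI/1 input of load below 1. For concave $F$, the long-run $R_0^{\mathsf{sys}}$ of RSL is at most 26 times that of any schedule, whenever both limits exist.*

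*Proof of Corollary 3.* Let $n$ be the last customer of a busy period. RSL treats the first $n$ customers as it would if there were no others, and any schedule restricts to a schedule for them. Apply Theorem 2 and let $n\to\infty$ along such indices. $\square$

By Proposition 2, the mean sojourn time under RSL is also at most twice the minimum. We have not optimized the constant 26, but some loss is unavoidable.

**Proposition 3.** *Fix $\alpha>0$ and $F(w)=1-e^{-\alpha w}$. No deterministic online policy, even one that knows $\alpha$, is within a factor $c<2$ of $\min_\sigma C^\sigma(F)$ on all finite inputs.*

The proof is in Appendix B.

### 5.2. Minimizing infections at any prevalence

The metric $R_0^{\mathsf{sys}}$ describes total infections only when infectious customers rarely coincide. The next result needs no such assumption.

**Theorem 3.** *For every finite input, every concave dose-response curve $F$, every $p\in(0,1)$ and every schedule $\sigma$,*

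$$I^{\mathrm{RSL}}(F,p)\le92\,I^\sigma(F,p).$$

*Proof of Theorem 3.* By (1), we may take $F=\phi_\tau$, which we write as $\phi$. For any schedule put

$$b_j^\sigma=\min\Big(1,\;p\sum_{i\ne j}\phi(O_{ij}^\sigma)\Big).$$

The infection probability of a susceptible $j$ is $\mathbb E\min(1,\sum_{i\neq j}\xi_i\phi(O^\sigma_{ij}))$. This is at most $b_j^\sigma$. It is at least

$$1-\prod_{i\neq j}\big(1-p\,\phi(O_{ij}^\sigma)\big)\ge(1-e^{-1})\,b_j^\sigma.$$

Since $58/(1-e^{-1})<92$, it suffices to prove $\sum_jb_j\le58\sum_jb_j^\sigma$. By subadditivity, $b_j\le u_j+v_j$, where

$$u_j=\min\Big(1,p\sum_{i\ne j}\phi(Y_{ij})\Big),\qquad v_j=\min\Big(1,p\sum_{i\ne j}\phi(Z_{ij})\Big).$$

**Step 1: $\sum_ju_j\le4\sum_jb_j^\sigma$.** Build the sums defining the $u_i$ in stages, adding the terms of all pairs $\{i,j\}$ with $i<j$ when $j$ arrives. Call $i$ *unsaturated* while its running sum, including the factor $p$, is below 1. Put $\beta_j=p\sum_{i<j}\phi(Y_{ij})$, and let $\gamma_j\le\beta_j$ be the part due to unsaturated customers. Stage $j$ raises $\sum_iu_i$ by at most $\min(1,\beta_j)+\gamma_j$.

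If $\gamma_j>0$, let $i_0$ be the rearmost unsaturated customer present when $j$ arrives. Each customer $i$ ahead of $i_0$ has current remaining size $r_i\le Y_{ii_0}$, and the pair $\{i,i_0\}$ has already been added. Thus

$$p\sum_{i\text{ ahead of }i_0}\phi(r_i)<1.$$

By (3), $\gamma_j\le p+2\le3$. The increase at stage $j$ is therefore at most $\min(4,2\beta_j)$, which is at most $4b_j^\sigma$ by Corollary 1.

**Step 2: a bound on $\sum_jv_j$.** Put $\nu(t)=p(N^\sigma(t)-1)^+$, and let $H=\{\nu\ge1\}$ and $L=\{\nu<1\}$. By Proposition 2, a customer waiting at time $t$ waits with at most $2\nu(t)/p$ others.

Let $J_j$ be the last $\tau$ units of time in $Q_j\cap L$, or all of that set if its measure is smaller. Define

$$h_j=\frac1\tau\int_{Q_j\cap H}\nu\,dt,\qquad\ell_j=\frac1\tau\int_{J_j}\nu\,dt.$$

Split $Z_{ij}=Z_{ij}^H+Z_{ij}^L$ according to these two sets. Then $p\sum_{i\neq j}\phi(Z_{ij}^H)\le2h_j$.

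A customer $i$ behind $j$ waits from the moment both are present until $j$ leaves. So their common waiting time in $L$ is a final segment of $Q_j\cap L$, and $\min(\tau,Z_{ij}^L)$ is the amount of it that lies in $J_j$. Hence $p\sum_{i\text{ behind }j}\phi(Z_{ij}^L)\le2\ell_j$. Each pair appears in two of the $v_j$, so

$$\sum_jv_j\le\sum_j\big(\min(1,2h_j)+4\ell_j\big).\tag{6}$$

**Step 3: a random set of times.** Let $T$ be a Poisson process of intensity $\max(1,\nu)/\tau$ on a bounded interval containing all sojourns. Put $w=\min(1,\nu)$ and

$$s_j=\mathbb E\max_{t\in T\cap Q_j}w(t),\qquad s_j^\sigma=\mathbb E\max_{t\in T\cap A_j^\sigma}w(t).$$

The points in $Q_j\cap H$ give

$$s_j\ge1-e^{-h_j}\ge(1-e^{-1/2})\min(1,2h_j).$$

Since $|J_j|\le\tau$, the points in $J_j$ give

$$s_j\ge\int_0^1\Big(1-e^{-|J_j\cap\{\nu>z\}|/\tau}\Big)dz\ge(1-e^{-1})\,\ell_j.$$

Now $(1-e^{-1/2})^{-1}+4(1-e^{-1})^{-1}<9$. By (6) and Corollary 2,

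$$\sum_jv_j\le9\sum_js_j\le54\sum_js_j^\sigma.$$

**Step 4: $s_j^\sigma\le b_j^\sigma$.** Let $k$ be the number of $i\neq j$ with $O_{ij}^\sigma\ge\tau$. For $t\in A_j^\sigma$, let $m(t)$ count the customers $i\ne j$ present under $\sigma$ with $O_{ij}^\sigma<\tau$. Then $\nu\le pk+pm$ on $A_j^\sigma$. Since $\max(1,\nu)\,w=\nu$,

$$\max(1,\nu)\,(w-pk)^+\le(\nu-pk)^+\le pm.$$

The maximum of $w$ over $T\cap A_j^\sigma$ is at most $pk$ plus the sum of $(w-pk)^+$ over that set. Taking expectations,

$$s_j^\sigma\le pk+\frac p\tau\int_{A_j^\sigma}m(t)\,dt=p\sum_{i\ne j}\phi(O_{ij}^\sigma).$$

Also $s_j^\sigma\le1$, so $s_j^\sigma\le b_j^\sigma$. Together the four steps give $\sum_jb_j\le(4+54)\sum_jb_j^\sigma$. $\square$

### 5.3. Which dose-response curves allow a single schedule?

Suppose the shape of $F$ is known but the transmission rate is not, so the true curve is $F_\alpha(w)=F(\alpha w)$ for some $\alpha>0$. Call $F$ *nearly concave with constant $K$* if

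$$\frac{F(y)}{y}\le K\,\frac{F(x)}{x}\qquad\text{for all }0<x<y.$$

Any curve within a constant factor of a concave curve has this property. The proof below shows the converse.

**Theorem 4.** *Let $F$ be any dose-response curve.*

*(a) If $F$ is nearly concave with constant $K$, then $C^{\mathrm{RSL}}(F_\alpha)\le26(K+1)\,C^\sigma(F_\alpha)$ for every finite input, every $\alpha>0$ and every schedule $\sigma$.*

*(b) If $F$ is not nearly concave, then for every $c\geq 1$ there are a finite input with equal sizes and a rate $\alpha$ such that no schedule is within a factor $c$ of the minimum for both $C(F)$ and $C(F_\alpha)$.*

*Proof of Theorem 4.* For (a), put $G(0)=0$ and

$$G(y)=\inf_{x>0}F(x)\,(1+Ky/x)\qquad(y>0).$$

This function is concave and nondecreasing. We have $F(y)\le F(x)$ when $y\le x$, and $F(y)\le KyF(x)/x$ when $y>x$. Hence $F\le G$. Taking $x=y$ gives $G\le(K+1)F$. Apply Theorem 2 to the curve $w\mapsto G(\alpha w)/(K+1)$.

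Part (b) is proved in Appendix C. $\square$

Part (b) covers fixed exposure thresholds, such as a fifteen-minute rule, and Erlang thresholds with at least two phases. For these curves even full knowledge of future arrivals cannot replace knowledge of the transmission rate.

## 6. Model Modifications and Concluding Remarks

### 6.1. Estimated service requirements

Suppose the facility sees only estimates $\tilde x_j$ with $\tilde x_j\le x_j\le\kappa\tilde x_j$, and its server has speed $\kappa$. It can simulate unit-speed RSL on the estimates and serve whomever the simulation serves, idling if that customer has left. Each real sojourn is contained in the simulated one. Also, every unit-speed schedule for the true sizes yields a schedule for the estimates with no later departures. Theorems 2 and 3 therefore hold with the same constants against all unit-speed schedules. Estimation error can thus be offset by a proportional increase in speed.

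### 6.2. Concluding remarks

For one preemptive server with known sizes and a concave dose-response curve, the order of service can be chosen to within a constant factor of optimal without any epidemiological estimate. Both parts of RSL matter. Without rounding it is SRPT, and with first-come-first-served ties it is FCFS whenever all sizes are equal.

The best constant for a deterministic online policy in Theorem 2 lies between 2 and 26. Our results do not cover several servers, wholly unknown sizes, or aerosols that linger after a customer has left. They also do not bound the longest wait, which can be large under RSL.

## Appendix A. Proof of Proposition 1

A *backlog input* starts with $m$ customers of size $s$ at time 0. They are followed by $n$ *stream* customers with sizes $s<x_1<\dots<x_n\le(1+\epsilon)s$, where $\epsilon\le1$. The stream arrives at times $a_1=0$ and $a_{l+1}=a_l+x_l$. PLCFS serves each stream customer on arrival, so

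$$C^{\mathrm{PLCFS}}(F)\le m^2/2+nm\,F((1+\epsilon)s).\tag{7}$$

Under any schedule, each stream customer finds at least $ms$ work on arrival. At least $ms-u$ of that work remains $u$ time units later. Hence, if every stream customer stays at least $u<ms$, then

$$C^\sigma(F)\ge n\,\frac{m-u/s}{1+\epsilon}\,F(u).\tag{8}$$

**Part (a).** Take $\epsilon=1$, $s=1/m$ and $u=1/4$. Under FCFS and SRPT, each stream customer waits for all earlier work and so stays longer than $u$. Under processor sharing, it shares the server with at least $3m/8$ others during its first $u$ time units. It receives at most $2s/3$ service in that time, so again it stays longer than $u$. As $n\to\infty$, the ratio of (8) to (7) tends to $3F(1/4)/(8F(2/m))$, which is unbounded in $m$.

For PLCFS and least-attained-service, release $n\ge2$ unit-size customers at intervals of $1-\epsilon$, with $\epsilon<1/n$. Under both policies every pair overlaps for at least 1. Under FCFS only consecutive customers overlap, each pair for at most $n\epsilon$. Let $\epsilon\to0$.

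**Part (b).** Write $\lambda$ for the arrival rate, $X$ for the size and $\rho=\lambda\mathbb EX$. We use standard M/G/1 formulas (Harchol-Balter 2013). Under PLCFS an arrival finds $\rho/(1-\rho)$ customers on average. It overlaps with each for its own sojourn, which is an independent busy period $B$. Thus PLCFS has

$$R_0^{\mathsf{sys}}=\frac{2\rho}{1-\rho}\,\big(1-\mathbb Ee^{-\alpha B}\big).\tag{9}$$

In the M/M/1 queue with unit service rate, the last factor tends to $(\sqrt{\alpha^2+4\alpha}-\alpha)/2\le\sqrt\alpha$ as $\rho\to1$. Kang et al. (preprint, Proposition 2) show that FCFS satisfies (9) with that factor replaced by $\alpha/(\alpha+1-\rho)$, which tends to 1. Letting $\alpha\to0$ proves the claim for FCFS.

For PLCFS, let customers of size 1 contribute load $\delta<1/2$, and let customers of size $\delta$ contribute load $\rho-\delta$. By (9), as $\alpha\to0$,

$$\lambda R_0^{\mathsf{sys}}/\alpha\to2\rho^2/(1-\rho)^2.$$

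Let $\sigma$ give preemptive priority to the small customers and use FCFS within each class. Since $F(w)\le\alpha w$, it has $\lambda R_0^{\mathsf{sys}}/\alpha\le\mathbb E(N^\sigma)^2$. The small customers form an M/D/1 queue of load at most $1-\delta$, so their number has bounded second moment as $\rho\to1$. The large customers number at most $W+1$, where the workload $W$ satisfies

$$\mathbb EW=\frac{\lambda\mathbb EX^2}{2(1-\rho)}\le\frac{\delta}{1-\rho},\qquad\mathbb EW^2=2(\mathbb EW)^2+\frac{\lambda\mathbb EX^3}{3(1-\rho)}.$$

Hence $\limsup_{\rho\to1}(1-\rho)^2\,\mathbb E(N^\sigma)^2\le2\delta^2$. The limiting ratio is at least $1/\delta^2$, and $\delta$ can be arbitrarily small. $\square$

## Appendix B. Proof of Proposition 3

Fix $c<2$. Since $F(2s)/F(s)\to2$ as $s\to0$, we can choose $\epsilon$ and $s$ small, then $m$ large, then $n$ large, so that (8) with $u=2s$ exceeds $c$ times (7). Run the policy on this backlog input. If no stream customer $l$ receives service during $[a_l,a_l+x_l)$, then each stays at least $2s$, and the ratio exceeds $c$.

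Otherwise some stream customer $l$ receives service $\gamma>0$ in that interval. Delete all later customers. This does not affect the policy before time $a_l+x_l$. With $x_0=s$, put

$$\delta=\min(\gamma,\;x_l-x_{l-1},\;x_l/2).$$

Starting at time $t_0=a_l+ms\ge a_l+x_l$, release $M$ customers of size $\delta$ at intervals of $\delta$.

One schedule uses FCFS until $t_0$, when only customer $l$ remains, and then serves each new customer on arrival. Its cost is at most $MF(\delta)+(m+l)^2$.

Under the policy, each new customer finds at least $x_l$ work, of which no single customer holds more than $x_l-\delta$. The remaining sizes that it finds therefore satisfy $\sum_i\min(r_i,\delta)\ge2\delta$. Its overlap with $i$ is at least $\min(r_i,\delta)$. By concavity, its overlaps with earlier customers cost at least $2F(\delta)$. The policy thus pays at least $2MF(\delta)$, and the ratio exceeds $c$ for large $M$. $\square$

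## Appendix C. Proof of Theorem 4(b)

We have $F(0+)=0$, since otherwise $F$ would be nearly concave with constant $1/F(0+)$. Let $\bar F=\sup F$. Fix an integer $M>128c$, and put $K=128cM$.

Choose $0<x<y'$ with $F(y')/y'>2KF(x)/x$. Put $q=\lceil y'/x\rceil\le2y'/x$ and $y=qx$. Then $F(y)>KqF(x)$. Choose $\alpha$ with $F(\alpha x/2)\ge\bar F/2$. Finally, choose $m\ge8$, divisible by 4, so large that $MqF(\alpha x/m)\le\bar F/2$.

All customers have size $s=x/m$. A backlog of $m$ customers arrives at time 0. It is followed by a stream of $n=Mqm$ customers at times $0,s,\dots,(n-1)s$. Under any schedule, the workload is at least $x$ throughout $[0,My]$.

Under FCFS, each customer overlaps with at most $m$ earlier customers, each for at most $x$. Hence

$$C^{\mathrm{FCFS}}(F)\le2Mqm^2F(x)<\frac{m^2F(y)}{64c}.$$

Under PLCFS, the stream customers are served on arrival. Hence

$$C^{\mathrm{PLCFS}}(F_\alpha)\le\frac{m^2\bar F}2+nmF(\alpha s)\le m^2\bar F.$$

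Suppose $\sigma$ is within a factor $c$ of the minimum for $F$, so that $C^\sigma(F)<m^2F(y)/64$. Any $m/4$ customers form at least $m^2/64$ pairs. Therefore, for each $l=1,\dots,M$, fewer than $m/4$ customers are present at both of the times $(l-1)y$ and $ly$.

Of the work present at time $ly$, at least $x/2$ remains at time $ly+x/2$. So at least $m/2$ customers are present throughout $[ly,ly+x/2]$. At least $m/4$ of them must have arrived in $((l-1)y,ly]$. We obtain $M$ disjoint groups of $m/4$ customers, and within each group every overlap is at least $x/2$. Thus

$$C^\sigma(F_\alpha)\ge M\cdot\frac{m^2}{64}\cdot\frac{\bar F}{2}>c\,m^2\bar F\ge c\,C^{\mathrm{PLCFS}}(F_\alpha).$$

So $\sigma$ is not within a factor $c$ of the minimum for $F_\alpha$. $\square$
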